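\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Assump}[Th]{Assumption}

\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[A short proof for optimistic policy iteration]{A Short Convergence Proof for Optimistic Policy Iteration in the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Chen's theorem that synchronous optimistic policy iteration converges almost surely for a stochastic shortest path problem whose policies are all proper. One argument covers Monte Carlo and $TD(\lambda)$ evaluation and gives boundedness and convergence together. In place of the stability and convergence theorems of stochastic approximation, it needs only the convergence of martingales bounded in $L^2$.
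\end{abstract}

\maketitle

\section{Introduction}

Consider a Markov decision process on the states $S=\{1,\dots,n\}$, together with an absorbing state $0$ at which no cost is paid. At a state $i\in S$, an action $u$ from a finite set $U(i)$ costs $g(i,u)$ and leads to $j\in S\cup\{0\}$ with probability $p_{i,j}(u)$. A policy $\mu$ chooses an action $\mu(i)\in U(i)$ for each $i\in S$. Write $g_\mu$ for the vector with components $g(i,\mu(i))$ and $P_\mu$ for the matrix $(p_{i,j}(\mu(i)))_{i,j\in S}$. The policy is called proper if, from every state, it reaches $0$ within $n$ steps with positive probability.

\begin{Assump}\label{proper}
All policies are proper.
\end{Assump}

This assumption is in force throughout. It makes the powers of each $P_\mu$ decay geometrically, so the cost-to-go vectors
$$
J^\mu=\sum_{k=0}^\infty P_\mu^kg_\mu,\qquad J^*=\min_\mu J^\mu
$$
are finite. Minima, inequalities and positive parts $J^+=\max\{J,0\}$ of vectors are taken componentwise, and $e=(1,\dots,1)$. The dynamic programming operators on $\mathbb{R}^n$ are
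$$
T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J.
$$
A policy $\mu$ is greedy for $J$ if $T_\mu J=TJ$. Such a policy exists because the action can be chosen separately at each state. By telescoping, every $\mu$ and $J$ satisfy
\begin{equation}\label{telescope}
J^\mu-J=\sum_{k=0}^\infty P_\mu^k(T_\mu J-J).
\end{equation}

We need two classical facts \cite{BT91,BT96}, whose proofs we recall for completeness.

\begin{Prop}\label{dp}
\textup{(a)} $TJ^*=J^*$.
\textup{(b)} There are a vector $\xi\geq e$ and a number $\beta\in[0,1)$ with $P_\mu\xi\leq\beta\xi$ for all $\mu$.
\end{Prop}

\begin{proof}
(a) Let $\mu$ minimize $\sum_iJ^\mu(i)$ and put $J=J^\mu$, so that $TJ\leq T_\mu J=J$. If $\nu$ is greedy for $J$, then \eqref{telescope} gives $J^\nu-J\leq TJ-J\leq0$, and minimality forces $TJ=J$. Now \eqref{telescope} gives $J^\nu\geq J$ for every policy $\nu$, so $J=J^*$.

(b) Let $-\xi$ be the optimal cost-to-go vector when all costs on $S$ are replaced by $-1$. Then $\xi\geq e$, and (a) gives $P_\mu\xi\leq\xi-e$. Take $\beta=1-1/\max_i\xi(i)$.
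\end{proof}

The only vector norm we use is $\|J\|=\max_i|J(i)|/\xi(i)$. Thus $\|J^+\|$ is the least $c\geq0$ for which $J\leq c\xi$. By (b), $\|P_\mu J\|\leq\beta\|J\|$. Applying this to $J-J^*$ and minimizing over policies, we get
\begin{equation}\label{contraction}
\|TJ-J^*\|=\|TJ-TJ^*\|\leq\beta\|J-J^*\|.
\end{equation}

Ordinary policy iteration computes $J^\mu$ and then passes to a policy that is greedy for it. The optimistic version keeps an estimate $J_t$ of $J^*$ and chooses a new greedy policy after each round of simulation. Tsitsiklis \cite{Ts02} proved its convergence for discounted problems. Chen \cite[Theorems 2.1 and 3.1]{Chen} did so under Assumption~\ref{proper}, for both Monte Carlo and $TD(\lambda)$ evaluation. Liu \cite[Theorem 10]{Liu} gave another proof of the Monte Carlo case, the simplest earlier one known to us, and mentioned the extension to $TD(\lambda)$ without details. Other versions of the algorithm, with lookahead or with unequal update frequencies, are studied in \cite{WS,OV}.

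The proofs in \cite{Ts02,Chen,Liu} share a plan. They first show that $\limsup_t(TJ_t-J_t)\leq0$. They then place $J_t$ between two auxiliary stochastic iterations, the upper one driven by a perturbation of $T$. Finally they invoke the convergence theorem for stochastic iterations of contractions \cite[Proposition 4.4]{BT96} and let the perturbation vanish. The upper iteration starts at a time that depends on the future, which calls for a further argument; see the errata to \cite{Ts02} and \cite[Lemma A.4]{Chen}. For $TD(\lambda)$ the noise grows with the iterates, so \cite{Chen} also needs a stability theorem \cite[Proposition 4.7]{BT96} before the plan can begin.

We keep Tsitsiklis's inequality \eqref{residual} for the residual $TJ_t-J_t$, along with geometric-series bounds of the kind found in \cite[Lemma 7]{Liu} and \cite[Lemma 3.3]{Chen}. The rest of the plan is replaced as follows. Divide the residual and the error by one plus the largest error seen so far. The resulting ratios are automatically bounded. For the positive part of the residual, and then for the error, the upper limit of the ratio turns out to be at most $\beta$ times itself, and is therefore zero. An error that is negligible on this scale must tend to zero.

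Rescaling by a running maximum comes from the boundedness proof in \cite{Ts94}, and controlling noise by the tails of a convergent series is standard in stochastic approximation; see \cite{KC}. Our contribution is to run the whole convergence proof on this scale. This removes the stability theorem, the auxiliary iterations and their convergence theorem, the perturbed fixed points, the localization, and the separate arguments for different values of $\lambda$. Beyond elementary probability, we use without proof only that a martingale bounded in $L^2$ converges almost surely.

\section{Optimistic policy iteration with Monte Carlo evaluation}\label{secmc}

Fix deterministic stepsizes with
\begin{equation}\label{steps}
0<\gamma_t\leq1,\qquad\sum_{t=0}^\infty\gamma_t=\infty,\qquad\sum_{t=0}^\infty\gamma_t^2<\infty,
\end{equation}
and let $J_0$ be any random vector in $\mathbb{R}^n$. In round $t$, a fixed tie-breaking rule selects a policy $\mu_t$ that is greedy for $J_t$. Let $\F_t$ be the history up to this point. From each $i\in S$ we simulate one trajectory whose conditional law given $\F_t$ is that of the chain controlled by $\mu_t$. Let $\tau_t(i)$ be its number of steps until termination and $R_t(i)$ its total cost. The update is
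\begin{equation}\label{mc}
J_{t+1}=(1-\gamma_t)J_t+\gamma_tR_t.
\end{equation}

\begin{Th}[Chen]\label{main}
The iterates \eqref{mc} satisfy $J_t\to J^*$ almost surely.
\end{Th}

We use the notation
$$
P_t=P_{\mu_t},\qquad x_t=J_t-J^*,\qquad r_t=TJ_t-J_t,\qquad G_t=1+\max_{s\leq t}\|x_s\|.
$$
The sequence $G_t$ is adapted and nondecreasing. Clearly $\|x_t\|\leq G_t$, and \eqref{contraction} gives $\|r_t\|\leq2G_t$. No moment of $J_0$ is assumed: when $Y/G_t$ is integrable, $E[Y\mid\F_t]$ means $G_tE[Y/G_t\mid\F_t]$.

Write the update as $J_{t+1}=J_t+\gamma_tD_t$. All we need to know about $D_t$ is that, for some constants $\lambda\in[0,1]$ and $C<\infty$ and for all $t$,
\begin{equation}\label{increment}
E\bigl[\|D_t\|^2\mid\F_t\bigr]\leq CG_t^2,\qquad
h_t:=E[D_t\mid\F_t]=\sum_{k=0}^\infty\lambda^kP_t^kr_t.
\end{equation}
Monte Carlo evaluation has $\lambda=1$, as we check at the end of this section. We keep $\lambda$ general so that the same argument serves in Section~\ref{sectd}.

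\begin{Lemma}\label{onestep}
With $h_t$ as in \eqref{increment} and $a_t=\|r_t^+\|$,
\begin{align}
r_t+(P_t-I)h_t&\leq\beta a_t\,\xi,\label{one}\\
x_t+h_t&\leq\Bigl(\beta\|x_t\|+\frac{a_t}{1-\beta}\Bigr)\xi,\label{two}\\
-x_t&\leq\frac{a_t}{1-\beta}\,\xi.\label{three}
\end{align}
\end{Lemma}

\begin{proof}
From $r_t\leq a_t\xi$ we get $P_t^kr_t\leq\beta^ka_t\xi$ for all $k\geq0$. The series for $h_t$ therefore gives
$$
h_t=r_t+\lambda P_th_t,\qquad P_th_t\leq\frac{\beta a_t}{1-\lambda\beta}\,\xi.
$$
The left side of \eqref{one} equals $(1-\lambda)P_th_t$, so \eqref{one} follows from $1-\lambda\leq1-\lambda\beta$. The left side of \eqref{two} equals $TJ_t-J^*+\lambda P_th_t$, so \eqref{two} follows from \eqref{contraction}. Finally, greediness and \eqref{telescope} give $-x_t\leq J^{\mu_t}-J_t=\sum_kP_t^kr_t$, which proves \eqref{three}.
\end{proof}

The noise is handled by the elementary Lemma~\ref{average}. It says that, after division by $G_t$, a running average is asymptotically bounded above by the upper limit of the positive parts of the conditional means of its terms.

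\begin{Prop}\label{general}
Let $J_{t+1}=J_t+\gamma_tD_t$ be an adapted sequence, with $\mu_t$ greedy for $J_t$ and $\F_t$-measurable. If \eqref{steps} and \eqref{increment} hold, then $J_t\to J^*$ almost surely.
\end{Prop}

\begin{proof}
Put
$$
a=\limsup_{t\to\infty}\frac{\|r_t^+\|}{G_t}\leq2,\qquad
b=\limsup_{t\to\infty}\frac{\|x_t\|}{G_t}\leq1.
$$
By greediness, $TJ_{t+1}\leq T_{\mu_t}J_{t+1}=TJ_t+\gamma_tP_tD_t$. Subtracting $J_{t+1}$ gives the first of the following relations, and the second is the update itself:
\begin{align}
r_{t+1}&\leq(1-\gamma_t)r_t+\gamma_t\bigl[r_t+(P_t-I)D_t\bigr],\label{residual}\\
x_{t+1}&=(1-\gamma_t)x_t+\gamma_t\bigl[x_t+D_t\bigr].\label{error}
\end{align}
Both bracketed vectors have norm at most $2G_t+2\|D_t\|$, so by \eqref{increment}, Lemma~\ref{average} applies to both relations. The conditional means of these vectors are the left sides of \eqref{one} and \eqref{two}. Fix a sample path on which both conclusions of Lemma~\ref{average} hold.

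From \eqref{residual} and \eqref{one} we obtain $a\leq\beta a$, so $a=0$. Then \eqref{error} and \eqref{two} give $\limsup_t\|x_t^+\|/G_t\leq\beta b$, while \eqref{three} gives $\|(-x_t)^+\|/G_t\to0$. Hence $b\leq\beta b$, so $b=0$.

Choose $N$ such that $\|x_s\|\leq G_s/2$ for all $s\geq N$. For $t\geq N$, the definition of $G_t$ gives $G_t\leq G_N+G_t/2$, that is, $G_t\leq2G_N$. Since $G_t$ is bounded, $b=0$ means that $x_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Here $D_t=R_t-J_t$. Let $\bar g=\max_{i,u}|g(i,u)|$ and
\begin{equation}\label{envelope}
B_t(i)=\Bigl(\bar g+2\max_j|J_t(j)|\Bigr)\tau_t(i).
\end{equation}
Since $|D_t(i)|\leq B_t(i)$, Lemma~\ref{moment} gives the bound in \eqref{increment}. By \eqref{telescope}, we also have $E[D_t\mid\F_t]=J^{\mu_t}-J_t=\sum_kP_t^kr_t$. Proposition~\ref{general} applies with $\lambda=1$.
\end{proof}

\section{Optimistic policy iteration with $TD(\lambda)$ evaluation}\label{sectd}

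Fix $\lambda\in[0,1]$, and keep the stepsizes, the choice of greedy policies, the simulation and the notation of Section~\ref{secmc}. Let $i=i_0,i_1,\dots$ be the trajectory simulated from $i$ in round $t$. With $J_t(0)=0$, its temporal differences are
$$
d_k=g(i_k,\mu_t(i_k))+J_t(i_{k+1})-J_t(i_k)\quad\text{for }k<\tau_t(i),
$$
and $d_k=0$ for $k\geq\tau_t(i)$. The update is now
\begin{equation}\label{td}
J_{t+1}(i)=J_t(i)+\gamma_tD_t(i),\qquad D_t(i)=\sum_{k=0}^\infty\lambda^kd_k,
\end{equation}
where $0^0=1$. For $\lambda=1$ the sum equals $R_t(i)-J_t(i)$, and we recover \eqref{mc}.

\begin{Th}[Chen]\label{main2}
For each $\lambda\in[0,1]$, the iterates \eqref{td} satisfy $J_t\to J^*$ almost surely.
\end{Th}

\begin{proof}
We have $\sum_k|d_k|\leq B_t(i)$, so Lemma~\ref{moment} again gives the bound in \eqref{increment}. Set $r_t(0)=0$. By the Markov property and greediness,
$$
E[d_k\mid\F_t,i_0,\dots,i_k]=r_t(i_k),\qquad\text{so}\qquad E[d_k\mid\F_t]=(P_t^kr_t)(i).
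$$
Domination by $B_t(i)$ allows us to sum these identities with the weights $\lambda^k$, which gives the formula for $h_t$ in \eqref{increment}. Proposition~\ref{general} completes the proof.
\end{proof}

\appendix
\section{Auxiliary probabilistic estimates}

The first lemma bounds the size of one round of simulation. The second removes the noise from a one-sided averaging inequality.

\begin{Lemma}\label{moment}
The vectors \eqref{envelope} satisfy $E[\|B_t\|^2\mid\F_t]\leq CG_t^2$ for a constant $C$ that does not depend on $t$.
\end{Lemma}

\begin{proof}
We have $P(\tau_t(i)>k\mid\F_t)=(P_t^ke)(i)\leq\beta^k\xi(i)$, and therefore
$$
E[\tau_t(i)^2\mid\F_t]\leq\xi(i)\sum_{k=0}^\infty(2k+1)\beta^k<\infty.
$$
Since $|J_t(j)|\leq|J^*(j)|+\xi(j)G_t$ and $G_t\geq1$, the other factor in \eqref{envelope} is at most a constant times $G_t$. Now use $\|B_t\|^2\leq\sum_iB_t(i)^2$.
\end{proof}

\begin{Lemma}\label{average}
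Assume \eqref{steps}, and let $1\leq G_0\leq G_1\leq\cdots$ be finite and adapted. Let $X_t$ and $Y_t$ be random vectors such that $Y_t$ is $\F_{t+1}$-measurable, $\sup_tE[\|Y_t\|^2/G_t^2]<\infty$, and
$$
X_{t+1}\leq(1-\gamma_t)X_t+\gamma_tY_t\qquad\text{for all }t.
$$
Then, almost surely,
$$
\limsup_{t\to\infty}\frac{\|X_t^+\|}{G_t}\leq\limsup_{t\to\infty}\frac{\bigl\|E[Y_t\mid\F_t]^+\bigr\|}{G_t}.
$$
\end{Lemma}

\begin{proof}
Upper limits commute with finite maxima, so it suffices to treat one component. Thus let $X_t$ and $Y_t$ be scalars, and put
$$
z_t=X_t^+/G_t,\qquad y_t=E[Y_t/G_t\mid\F_t],\qquad w_t=Y_t/G_t-y_t.
$$
The $w_t$ are martingale differences with bounded second moments, and $\sum_t\gamma_t^2<\infty$. The partial sums of $\sum_t\gamma_tw_t$ therefore form a martingale bounded in $L^2$, which converges almost surely. Fix a sample path on which it converges. Then $W_t=\sum_{s\geq t}\gamma_sw_s\to0$, and the rest of the argument is deterministic.

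Because $G_{t+1}\geq G_t$,
$$
z_{t+1}\leq X_{t+1}^+/G_t\leq\max\bigl\{0,\ (1-\gamma_t)z_t+\gamma_t(y_t+w_t)\bigr\}.
$$
Adding $W_{t+1}=W_t-\gamma_tw_t$ cancels the noise term:
$$
z_{t+1}+W_{t+1}\leq\max\bigl\{W_{t+1},\ (1-\gamma_t)(z_t+W_t)+\gamma_t(y_t+W_t)\bigr\}.
$$
Take any real $c>\limsup_ty_t^+$; if there is none, there is nothing to prove. For all large $t$, both $W_{t+1}$ and $y_t+W_t$ are at most $c$, and so
$$
(z_{t+1}+W_{t+1}-c)^+\leq(1-\gamma_t)(z_t+W_t-c)^+.
$$
Since $\sum_t\gamma_t=\infty$, it follows that $(z_t+W_t-c)^+\to0$. Hence $\limsup_tz_t\leq c$, as required.
\end{proof}

\end{document}
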